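\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\WAVE}{\texttt{WAVE}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Dm}{\Delta_{\min}}
\newcommand{\eps}{\varepsilon}

\title{Instance-Optimal Heterogeneous Multi-Agent Bandits\\ under Adversarial Corruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider cooperative stochastic bandits in which $L$ agents hold different subsets of $K$ arms and an adversary alters the rewards by an unknown total amount $C$. The high-probability regret bound stated by Ghaffari, Wang, Zuo and Hajiesmaili multiplies $C$ by a heterogeneity ratio $L/L_{\min}$ and has a stochastic term proportional to $K/\Dm$. We give an algorithm with $O(L\log T)$ broadcasts that, for any chosen $A\ge2$, has regret $O(AC+(\Gamma_A+o(1))\log^2T)$ with probability $1-1/T$. Here $\Gamma_A$ is the value of a linear program. It is at most $16\sum_k1/\Delta_k$ and can be zero. Taking $A=2$ removes the heterogeneity ratio. A lower bound, valid for every collection of arm-sets and every mean vector in $[1/4,3/4]^K$, shows that the whole trade-off between $A$ and $\Gamma_A$ is optimal up to universal constants. The upper bound has a finite-time form at every confidence level. At constant confidence it contains an extra term, which we show cannot be dropped.
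\end{abstract}

\section{Introduction}

In a heterogeneous multi-agent multi-armed bandit (\texttt{MA2B}), each agent pulls arms from its own subset and shares what it sees. Regional recommendation services with overlapping catalogues are a typical example. Sharing allows the group to explore each arm only once. It also allows fake ratings planted in a few regions to mislead all the others.

Ghaffari et al.\ \cite{G} introduced the corrupted version of this model. Their main theorem states that the algorithm \texttt{DRAA} has, with probability $1-\delta$, regret
\begin{equation}\label{eq:old}
O\Big(\frac{L}{L_{\min}}\,C+\frac K{\Dm}\log T\,\log\frac{KL\log T}{\delta}\Big).
\end{equation}
Here $L_{\min}$ is the least number of agents holding an arm and $\Dm$ is the least positive gap. The multiplier of $C$ can be as large as $L$, and every arm is charged at the worst gap. They leave lower bounds for the heterogeneous model open. This paper determines which pairs of corruption multiplier and stochastic regret are attainable at high confidence, instance by instance.

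\paragraph{Technique challenge overview.}
A few agents may supply most of the samples of many different arms. Corrupting them biases all those arms at once, so per-arm averaging amplifies corruption. Our starting point is that if many uncorrupted agents are being misled, their samples \emph{together} contradict the false estimates, even when no single arm shows it. We therefore estimate all means jointly.

A second difficulty is to choose who explores. It is cheapest to use the agents for whom an arm is optimal or nearly so, but a small group is also cheap to corrupt. A linear program balances these two costs.

\subsection{Contributions}

\paragraph{Algorithm design (Section~\ref{sec:alg}).}
We propose \WAVE{} (WAter-filling and VErification). While searching, it divides exploration by water-filling and picks the means that explain the data with the least corruption. Once its gap estimates pass an audit, it takes only the samples needed to keep auditing them.

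\paragraph{Theoretical analyses (Section~\ref{sec:res}).}
Theorem~\ref{thm:up} gives a corruption term $O(C)$ for all arm-sets, horizons and confidence levels. More generally, with corruption term $O(AC)$, the coefficient of $\log T\log(1/\delta)$ is $O(\Gamma_A)$. Theorem~\ref{thm:low} is the matching lower bound.

When $\delta$ is constant and arms lie in many distinct arm-sets, our stochastic term can exceed the one in \eqref{eq:old}. Theorem~\ref{thm:const} explains why: at constant $\delta$, no algorithm satisfies \eqref{eq:old} for all arm-sets.

\subsection{Related Work}

\paragraph{Multi-agent bandits.}
Yang et al.\ \cite{Y} introduced local arm-sets. Wang et al.\ \cite{W} showed that, without corruption, an arm that is optimal for some agent is explored for free. The program $\Gamma_A$ describes how much of this saving survives corruption. Attacks on cooperative algorithms are studied in \cite{Z}.

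\paragraph{Bandits with corruption.}
The model is due to Lykouris et al.\ \cite{LMP}. Gupta et al.\ \cite{GKT} obtained an additive $O(KC)$ term with \texttt{BARBAR}. For one agent, an $O(C)$ term is compatible with the optimal order of expected regret \cite{ZS}, and for Gaussian rewards with the optimal constant \cite{JZ}. High-probability robustness costs more. Auer and Chiang \cite{AC} showed this for best-of-both-worlds bandits by testing many time scales; see also \cite{CS} for pricing. Our lower bound uses their idea.

\paragraph{Corruption in the multi-agent setting.}
For identical arm-sets, Liu et al.\ \cite{LLL} obtained an $O(LC)$ term. Hu and Chen \cite{HC} obtained group regret $O(C+\sum_k\log^2T/\Delta_k)$ up to lower-order terms. We know of no published improvement of \eqref{eq:old} for general arm-sets.

\section{Problem Setting}

\paragraph{Multi-agent bandit model.}
Agent $\ell\in[L]$ holds the arms $\cK_\ell\subseteq[K]$, and $\cL_k\ne\emptyset$ is the set of agents holding arm $k$. These sets are known. An \emph{edge} is a pair $(k,\ell)$ with $k\in\cK_\ell$, and sums over $k,\ell$ run over edges. Agents with the same arm-set form a \emph{type}. Let $w_\ell$ be the size of the type of $\ell$, and let $d_k=\sum_{\ell\in\cL_k}1/w_\ell$ be the number of types holding $k$.

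For $\theta\in[0,1]^K$ put $\Delta_{k,\ell}(\theta)=\max_{j\in\cK_\ell}\theta_j-\theta_k$. The true means are $\mu$, and $\Delta=\Delta(\mu)$. Each agent has a unique best arm, and some agent has at least two arms. Let $\gamma_\ell$ be the least positive gap of agent $\ell$, with $\gamma_\ell=1$ if it has one arm. Define
\[
\Dm=\min_\ell\gamma_\ell,\qquad \bar\Delta_{k,\ell}=\max\{\Delta_{k,\ell},\gamma_\ell\},\qquad \Delta_k=\min_{\ell\in\cL_k}\bar\Delta_{k,\ell}\ \ge\Dm .
\]

\paragraph{Corruption mechanism.}
In round $t$, each agent receives a fresh independent reward vector $r^t_\ell\in[0,1]^{\cK_\ell}$ with $\E r^t_{k,\ell}=\mu_k$. The adversary sees these vectors and the past, and replaces them by $\tilde r^t_\ell\in[0,1]^{\cK_\ell}$. Agent $\ell$ then draws an arm $k^t_\ell$ and observes only that entry of $\tilde r^t_\ell$. The corruption level is $C=\sum_{t,\ell}\|\tilde r^t_\ell-r^t_\ell\|_\infty$. It is unknown and may be random.

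\paragraph{Communication and regret objective.}
The communication cost is the number of broadcasts. For a horizon $T\ge2$, we bound $\Reg(T)=\sum_{t,\ell}\Delta_{k^t_\ell,\ell}$ with high probability. Constants hidden by $O$ and $\Omega$ are universal.

\section{Algorithms}\label{sec:alg}

\paragraph{Main algorithmic idea.}
Epoch $m\ge1$ has length $T_m=2^m$, so there are at most $M=\lceil\log_2T\rceil$ epochs. The last may be cut short. The agents keep a common estimate $\theta^m$ and possibly a \emph{reference}, which is a frozen copy of earlier gap estimates. A reference is audited in every epoch once it has been in force for $W$ epochs. While the audits pass, all other exploration stops.

The inputs are $A\ge2$, $T$ and $\delta\in(0,1)$. Set
\begin{gather*}
B=2^{17},\qquad W=\lceil\log_4(AL)\rceil,\qquad \kappa=16\ln(2KLM),\qquad \lambda=16\ln(2/\delta)+\kappa,\\
\kappa_\ell=\kappa/w_\ell,\qquad \lambda_k=\lambda+\kappa d_k=\lambda+\sum_{\ell\in\cL_k}\kappa_\ell .
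\end{gather*}

\subsection{Algorithmic detail}

\paragraph{Water-filling.}
Given $\theta=\theta^{m-1}$, lower a level $\beta$ continuously from $+\infty$, starting with all agents open. As long as arm $k$ has an open holder, it has a shared quota $B\lambda_k/(\beta-\theta_k)^2$. Each increment of this quota is split equally among its open holders. An open holder $\ell$ also carries a private quota $B\kappa_\ell/(\beta-\theta_k)^2$.

Agent $\ell$ closes, and its allocations freeze, when they total $T_m/2$. Since the private quotas diverge, this happens at a level $\beta_\ell>\max_{k\in\cK_\ell}\theta_k$. Call the final allocations $q^m_{k,\ell}$.

\paragraph{Arm-pulling and communication.}
Given counts $n^m_{k,\ell}$ with $\sum_kn^m_{k,\ell}=T_m$, agent $\ell$ pulls $k$ with probability $n^m_{k,\ell}/T_m$, independently in each round of the epoch. It then broadcasts its reward total for each arm. The counts will be constant on types. Let $\hat\nu^m_{k,\ell}$ be the total for arm $k$ over the type of $\ell$, divided by $w_\ell n^m_{k,\ell}$ and clipped to $[0,1]$. Set it to zero if $n^m_{k,\ell}=0$.

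\paragraph{Reward estimation.}
For edge weights $v$, means $\theta$ and corruption rates $c\in[0,1]^L$, define the misfit
\[
Q_m(v;\theta,c)=\sum_{k,\ell}\Big(v_{k,\ell}\big(|\hat\nu^m_{k,\ell}-\theta_k|-c_\ell\big)_+^2-\kappa_\ell\Big)_+ .
\]
The \emph{least-corruption estimate} is the $\theta$-part of a solution of the convex program
\begin{equation}\label{eq:est}
\min\Big\{\sum_\ell c_\ell:\ \theta\in[0,1]^K,\ c\in[0,1]^L,\ Q_m(q^m;\theta,c)\le\lambda\Big\}.
\end{equation}

\paragraph{Threats and audits.}
A \emph{profile} is an array $g=\Delta(\theta)$ in which each agent has exactly one zero. Its least positive entry is $\eps(g)$. For $u>0$ and $F\subseteq[K]$, let
\[
V(F,u)=\{\ell:\ 0<g_{k,\ell}\le u\text{ for some }k\in F\cap\cK_\ell\}.
\]
A \emph{threat} to $g$ is a tuple $(u,F,S_0,\dots,S_{W-1})$ with $S_s\subseteq[L]$ and
\[
A|S_s|<4^s|V(F,u)|\qquad\text{for all }0\le s<W .
\]
It describes the following danger. The arms in $F$ are better than believed by about $2u$, which harms the agents in $V(F,u)$. The adversary hid this from the agents in $S_s$ during the epoch $s$ steps ago, at a cost too small to pay for the harm. Older epochs are shorter, so more agents can be deceived in them.

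A \emph{design} for $g$ is an array $a\ge0$, constant on types, such that every threat satisfies
\begin{equation}\label{eq:design}
\sum_{s<W}\ \sum_{k\in F}\ \sum_{\ell\in\cL_k\setminus S_s}\big(u^2a_{k,\ell}-\kappa_\ell\big)_+\ge\lambda .
\end{equation}
Let $\Phi(g)$ be the least cost $\sum a_{k,\ell}g_{k,\ell}$ of a design. Every threat has $u\ge\eps(g)$, so an entry equal to $2\lambda/\eps(g)^2$ alone satisfies each constraint in which it occurs. Hence there is a least-cost design $a(g)$ with all entries at most $2\lambda/\eps(g)^2$, and with equality where $g_{k,\ell}=0$.

An audit of $g$ at the end of epoch $m$ \emph{passes} if some $\theta\in[0,1]^K$ satisfies
\begin{equation}\label{eq:audit}
g/2\le\Delta(\theta)\le2g\quad\text{and}\quad\sum_{s<W}Q_{m-s}\Big(Ba(g);\,\theta,\,\tfrac{\eps(g)}{256}\one\Big)\le\lambda .
\end{equation}

\begin{algorithm}[t]
\caption{\WAVE{} (all agents break ties by the same fixed rules)}
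\begin{algorithmic}[1]
\State $\theta^0\gets0$; mode $\gets$ search; no reference.
\For{$m=1,2,\dots$}
\Statex $\triangleright$ \texttt{Phase 1: Allocation}
\State $n^m\gets q^m$ in search mode, and $n^m\gets0$ in verify mode.
\State If there is a reference $g$, add $Ba(g)$ to $n^m$.
\State Give each agent's remaining rounds to its best arm under $\theta^{m-1}$.
\Statex $\triangleright$ \texttt{Phase 2: Arm Pulling and Communication}
\State Pull according to $n^m$ and broadcast the totals.
\Statex $\triangleright$ \texttt{Phase 3: Estimation}
\State If the reference has been in force for the last $W$ epochs, audit it.
\If{an audit passed with witness $\theta$}
\State $\theta^m\gets\theta$; mode $\gets$ verify.\Comment{update (a)}
\Else
\State In search mode, obtain $\theta^m$ from \eqref{eq:est}.\Comment{update (b)}
\State In verify mode, $\theta^m\gets\theta^{m-1}$.\Comment{update (c)}
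\State Set mode $\gets$ search. If an audit failed, discard the reference.
\If{there is no reference, $g=\Delta(\theta^m)$ is a profile, and $WB\|a(g)\|_1\le\eps(g)T_m$}\label{line:adopt}
\State Adopt $g$ as the reference.
\EndIf
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

By Line~\ref{line:adopt}, audit pulls take at most half of any later epoch. The allocation is therefore feasible.

\paragraph{Comparison to earlier algorithms.}
Randomized epochs, inverse-square-gap sampling and discounting of past corruption come from \cite{GKT}. Fixed epoch lengths, with spare rounds given to apparently good arms, are used in \cite{G,HC}. Solving an exploration program and falling back when a test fails is a standard route to instance optimality \cite{GL,LS}; see \cite{Lee} for corrupted linear bandits. Our quota-splitting rule is serial cost sharing \cite{MS}, and clipping sample counts as in \eqref{eq:w1} is reminiscent of \cite{Chen}. The new ingredients are the threat program and the joint analysis of \eqref{eq:est} and \eqref{eq:audit} across arms.

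\section{Theoretical Results}\label{sec:res}

The complexity of an instance at multiplier $A$ is
\begin{equation}\label{eq:gamma}
\Gamma_A=\min_{\eta\ge0}\Big\{\sum_{k,\ell}\eta_{k,\ell}\Delta_{k,\ell}:\ \ u^2\sum_{s<W}\sum_{k\in F}\sum_{\ell\in\cL_k\setminus S_s}\eta_{k,\ell}\ge1\ \text{ for every threat to }\Delta\Big\}.
\end{equation}
It suffices to let $u$ range over the positive gaps, so this is a finite linear program. Its value does not depend on $T$ or $\delta$ and is nonincreasing in $A$. Lemma~\ref{lem:design} shows that $\Gamma_A\le16\sum_k1/\Delta_k$ for all $A\ge2$. Also let
\[
G=\sum_k\frac{\lambda_k}{\Delta_k}=O\Big(\sum_k\frac{\log(1/\delta)+d_k\log(2KLM)}{\Delta_k}\Big).
\]

\begin{theorem}[\WAVE{} regret upper bound]\label{thm:up}
\WAVE{} uses at most $L\lceil\log_2T\rceil$ broadcasts. For every instance and adversary, with probability at least $1-\delta$, both of the following hold:
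\begin{align}
\Reg(T)&=O\big(AC+L+G\log T\big),\label{eq:up1}\\
\Reg(T)&=O\Big(AC+L+\Gamma_A\lambda\log T+\kappa\log T\sum_k\frac{d_k}{\Delta_k^2}+G\log\frac{AKL\lambda}{\Dm}\Big).\label{eq:up2}
\end{align}
\end{theorem}

With $A=2$ the corruption term is $O(C)$. The term $G\log T$ is at most of the order of the stochastic term in \eqref{eq:old} when $d_k=O(1)$ for all $k$. The same is true for arbitrary arm-sets once $\log(1/\delta)\ge\frac1K\sum_kd_k\log(2KLM)$. The additive $L$ covers the first pulls, which are made without information.

\begin{corollary}\label{cor:asym}
Fix an instance and $A$. Let $T\to\infty$ with $\log\log T=o(\log(1/\delta))$ and $\log(1/\delta)=T^{o(1)}$, for example with $\delta=1/T$. Then, with probability at least $1-\delta$ and uniformly over adversaries,
\[
\Reg(T)=O\big(AC+(\Gamma_A+o(1))\log T\log(1/\delta)\big).
\]
\end{corollary}

This follows from \eqref{eq:up2}, since $\kappa=o(\lambda)$ and $\log\lambda=o(\log T)$.

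For the converse, fix $A\ge1$ and a sequence $\delta_T\le1/16$. Call an algorithm \emph{$A$-robust} if, for each instance, all sufficiently large $T$ and all adversaries,
\[
\Pr\big[\Reg(T)\le AC+\sqrt T\,\big]\ge1-\delta_T .
\]
The algorithm may know $T$ and communicate without limit. Let $P_v$ be the law of $U^{(1-v)/v}$ with $U$ uniform on $[0,1]$. Its mean is $v$.

\begin{theorem}[Instance-wise lower bound]\label{thm:low}
Fix any arm-sets and any $\mu\in[1/4,3/4]^K$ with unique local best arms. Run an $A$-robust algorithm on independent, uncorrupted rewards with laws $P_{\mu_k}$. For all sufficiently large $T$, every $R$ with $\Pr[\Reg(T)\le R]\ge1/2$ satisfies
\[
R=\Omega\big(\Gamma_{2^{11}A}\log T\log(1/\delta_T)\big).
\]
\end{theorem}

The last theorem concerns the factors $d_k$ in \eqref{eq:up1}.

\begin{theorem}[Constant confidence]\label{thm:const}
For every large power of two $N$, there are arm-sets and a horizon with
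\[
L\le2L_{\min},\qquad \sum_kd_k\le2NK,\qquad L\le K\le T\le N^{O(1)},
\]
for which the following holds. Suppose that $A,b\ge1$ and an algorithm has $\Reg(T)\le AC+bK/\Dm$ with probability at least $0.9$ for all rewards and adversaries. Then $A^2b=\Omega(N)$.
\end{theorem}

On these arm-sets, \eqref{eq:old} would give $A=O(1)$ and $b=O(\log^2N)$. So the main theorem in the November 2024 version of \cite{G} cannot hold in full generality. Bound \eqref{eq:up1} gives $A=O(1)$ and $b=O(N\log^2N)$, which is optimal up to the logarithms.

\paragraph{Proof sketch.}
We track the sum over agents of the estimation error that exceeds a fixed fraction of the gaps. At each error level, \eqref{eq:est} allows at most twice as many misled agents as corrupted ones (Lemma~\ref{lem:search}). A passed audit gives a similar count with factor $A$ (Lemma~\ref{lem:audit}). Integrating over levels bounds the total error by the corruption, with no loss from heterogeneity. After a short initial period, search epochs recur only because of corruption, which then pays for them (Lemma~\ref{lem:count}). For the lower bound, every threat yields an attack at every time scale, and the algorithm must detect each attack with probability $1-\delta$.

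\subsection{Special cases}

\paragraph{Single-agent and homogeneous bandits.}
Here $d_k=1$. For every $\delta$, bound \eqref{eq:up1} with $A=2$ reads $O\big(C+L+\log T\log(2KLM/\delta)\sum_k1/\Delta_k\big)$.

\paragraph{Free exploration.}
Let $H=\sum1/\Delta_k$, where the sum is over arms that are optimal for no agent. The threats $(\Delta_k,\{k\},\emptyset,\dots,\emptyset)$ give $\Gamma_A\ge H/W$. If $A\ge L$, every threat has $S_0=\emptyset$. It then suffices to put weight $\Delta_k^{-2}$ on one cheapest holder of each arm, so $\Gamma_A\le H$.

Smaller multipliers can destroy this saving. Take two arms, with $r$ agents holding only the worse one and $L-r\ge1$ agents holding both. If $Ar\ge L-r$, no $S_0$ contains all the $r$ free explorers, and $\Gamma_A=0$. Otherwise every $S_s$ may contain them, and $\Gamma_A\ge1/(W\Dm)$.

\paragraph{Regret tightness.}
In the regime of Corollary~\ref{cor:asym}, \WAVE{} is $c_0A$-robust for a universal $c_0$. So for $A\ge2c_0$, on the instances of Theorem~\ref{thm:low}, the best coefficient of $\log T\log(1/\delta)$ among $A$-robust algorithms lies between $\Omega(\Gamma_{2^{11}A})$ and $O(\Gamma_{A/c_0})$. The bounds match up to one universal factor in the multiplier and one in the regret.

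\section{Conclusion}

At high confidence, heterogeneous agents can share exploration without amplifying corruption, and the program \eqref{eq:gamma} gives the price of each level of robustness. An instance-wise characterization at constant $\delta$, or in expectation, remains open. We also do not claim an efficient method for computing $a(g)$. That step is needed only for \eqref{eq:up2}: if no reference is ever adopted, the same proof gives \eqref{eq:up1} using water-filling and the convex program \eqref{eq:est} alone.

\appendix
\section{Proof for Theorem~\ref{thm:up}}

\subsection{Key Lemmas}

Let $C^m$ be the corruption in epoch $m$. Let $c^m_\ell$ be the average of $\|\tilde r^t_{\ell'}-r^t_{\ell'}\|_\infty$ over the rounds $t$ of that epoch and the agents $\ell'$ of the type of $\ell$. Thus $\sum_\ell c^m_\ell=C^m/T_m$. Statements about estimates concern completed epochs only.

\begin{lemma}\label{lem:noise}
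The event $\mathcal E=\{\sum_mQ_m(n^m;\mu,c^m)\le\lambda\}$ has probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
A \emph{cell} $i$ consists of an epoch $m$, an arm $k$ and a type holding it. There are at most $KLM$ cells. For $\ell$ in the type, write $p_{k,\ell}=n^m_{k,\ell}/T_m$ and $N_i=w_\ell n^m_{k,\ell}$. Cells with $N_i=0$ contribute nothing. For the others define $Z_i$ by
\[
N_iZ_i=\sum_{t,\ell}\Big[(\one\{k^t_\ell=k\}-p_{k,\ell})\tilde r^t_{k,\ell}+p_{k,\ell}(r^t_{k,\ell}-\mu_k)\Big],
\]
where the sum is over the epoch and the type. The unclipped estimate differs from $\mu_k+Z_i$ by at most $c^m_\ell$. Hence $z_i:=(|\hat\nu^m_{k,\ell}-\mu_k|-c^m_\ell)_+\le\min\{1,|Z_i|\}$.

Let $\alpha_i\in[-1,1]$ be determined at the start of its epoch. We claim that
\begin{equation}\label{eq:mgf}
\E\exp\sum_iN_i(\alpha_iZ_i-2\alpha_i^2)\le1 .
\end{equation}
Consider one agent in one round, and put $\sigma^2=\sum_kp_k\alpha_k^2$. Given the corrupted rewards, the inequality $e^x\le1+x+x^2$ for $x\le1$ bounds the exponential moment of $\sum_k\alpha_k(\one\{k^t=k\}-p_k)\tilde r_k$ by $e^{\sigma^2}$. The centered variable $\sum_k\alpha_kp_k(r_k-\mu_k)$ has range of length at most $\sigma$, so Hoeffding's lemma bounds its exponential moment by $e^{\sigma^2/8}$. Integrate out the agents' independent draws first and their independent reward vectors second. Iterating over rounds gives \eqref{eq:mgf}.

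Let $J=\lceil16\ln(2/\delta)/\kappa\rceil$, so that $\kappa J\le\lambda$. If $\mathcal E$ fails, then $\sum_i(N_iz_i^2-\kappa)_+>\lambda$, and so $\sum_i\lfloor N_iz_i^2/\kappa\rfloor\ge J$. There is then an integer vector $j$ with $\|j\|_1=J$, $\kappa|j_i|\le N_iz_i^2$ and $j_iZ_i\ge0$.

For each fixed $j$, take $\alpha_i=\frac14\operatorname{sign}(j_i)\sqrt{\kappa|j_i|/N_i}$, replaced by zero if it is undefined or exceeds $1$ in modulus. When $j$ has the properties above, $4|\alpha_i|\le z_i$. The exponent in \eqref{eq:mgf} is then at least $\sum_i2N_i\alpha_i^2=\kappa J/8$. There are at most $(2KLM)^J=e^{\kappa J/16}$ vectors $j$. Markov's inequality and a union bound give failure probability at most $e^{-\kappa J/16}\le\delta/2$.
\end{proof}

Assume $\mathcal E$ from now on. Suppose that $v\le n^m$ for all $m$ in a set $I$, and that $\sum_{m\in I}Q_m(v;\theta,\hat c)\le\lambda$. Put $x_k=|\theta_k-\mu_k|$. The triangle inequality and $(y+z)^2\le2y^2+2z^2$ give
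\begin{equation}\label{eq:pair}
\sum_{m\in I}\sum_{k,\ell}\Big(v_{k,\ell}\big(x_k-c^m_\ell-\hat c_\ell\big)_+^2-4\kappa_\ell\Big)_+\le4\lambda .
\end{equation}
We measure errors by
\[
D_\ell(\theta)=\max_{k\in\cK_\ell}\big(|\theta_k-\mu_k|-\bar\Delta_{k,\ell}/8\big)_+,\qquad D(\theta)=\sum_\ell D_\ell(\theta).
\]
Write $D^m_\ell=D_\ell(\theta^m)$, $D^m=D(\theta^m)$ and $X^m=2^mD^m$. Note that $D^m\le L$.

\begin{lemma}\label{lem:gap}
For every $\theta$ and every edge,
\begin{equation}\label{eq:gap}
|\Delta_{k,\ell}(\theta)-\Delta_{k,\ell}|\le\bar\Delta_{k,\ell}/4+2D_\ell(\theta).
\end{equation}
Moreover, $\Delta/2\le\Delta(\theta)\le2\Delta$ if either (i) $D(\theta)\le\Dm/8$, or (ii) $\Delta(\theta)$ is a profile and $D(\theta)\le\eps(\Delta(\theta))/16$.
\end{lemma}

\begin{proof}
Suboptimal arms have $\bar\Delta_{k,\ell}=\Delta_{k,\ell}$. So the maxima of $\theta$ and $\mu$ on $\cK_\ell$ differ by at most $\gamma_\ell/8+D_\ell(\theta)$, which gives \eqref{eq:gap}.

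Under (i), every positive gap changes by at most half its size. The zeros therefore stay in place.

Under (ii), consider two arms that realize $\Dm$ for some agent. One of them has a positive gap under $\theta$. By \eqref{eq:gap}, $\eps=\eps(\Delta(\theta))$ satisfies $\eps\le\frac54\Dm+\eps/8$. Hence $\eps\le2\Dm$, and (i) holds.
\end{proof}

\begin{lemma}\label{lem:design}
We have $\Gamma_A\le16\sum_k1/\Delta_k$ and
\[
\Phi(\Delta)\le\min\Big\{16G,\ \lambda\Gamma_A+\kappa\sum_kd_k/\Delta_k^2\Big\}.
\]
If a profile satisfies $\Delta/4\le g\le4\Delta$, then $\sum a(g)_{k,\ell}\Delta_{k,\ell}\le256\,\Phi(\Delta)$.
\end{lemma}

\begin{proof}
For each arm $k$ and $j\ge0$, let the agents with $\Delta_{k,\ell}\in(2^{-j-1},2^{-j}]$ form a class. On a class of size $n$ put
\[
\eta_{k,\ell}=2\cdot4^{j+1}/n,\qquad a_{k,\ell}=\lambda\eta_{k,\ell}+4^{j+1}\kappa_\ell .
\]
Consider a threat with $V=V(F,u)$. Since $A\ge2$, we have $|S_0|<|V|/2$. For each $\ell\in V\setminus S_0$, choose $k\in F$ with $0<\Delta_{k,\ell}\le u$. Every edge in the class of $(k,\ell)$ has $u^2\eta\ge2/n$ and contributes at least $2\lambda/n$ to \eqref{eq:design} if it occurs there.

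If some chosen class has $n\ge|V|$, then half of it lies outside $S_0$. Otherwise there are more than $|V|/2$ chosen edges, each with $n<|V|$. In both cases the terms with $s=0$ satisfy \eqref{eq:gamma} and \eqref{eq:design}. A class costs at most $8\cdot2^j$ under $\eta$ and $8\lambda_k2^j$ under $a$. Nonempty classes have $2^j\le1/\Delta_k$, and summing gives the two bounds with constant $16$.

Next take an optimal $\eta$ in \eqref{eq:gamma}. By averaging over permutations within types, we may assume it is constant on types. Put $a_{k,\ell}=\lambda\eta_{k,\ell}+\kappa_\ell/\Delta_k^2$. Given a threat, delete from $F$ the arms with no gap in $(0,u]$. The result is still a threat, and its arms have $\Delta_k\le u$. Hence $a$ satisfies \eqref{eq:design}, and its cost is at most $\lambda\Gamma_A+\kappa\sum_kd_k/\Delta_k^2$.

Finally, replacing $u$ by $4u$ turns a threat to $g$ into a threat to $\Delta$. So $16a(\Delta)$ is a design for $g$, and $\Phi(g)\le64\Phi(\Delta)$. Now use $\Delta\le4g$.
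\end{proof}

\begin{lemma}\label{lem:search}
In a search epoch,
\begin{equation}\label{eq:qcost}
\sum_{k,\ell}q^m_{k,\ell}\Delta_{k,\ell}\le64BG+4X^{m-1}.
\end{equation}
After update (b),
\begin{equation}\label{eq:rec}
X^m\le2BG+\tfrac38X^{m-1}+12C^m .
\end{equation}
If in addition $T_m\ge16BG/\Dm^2$, then $D^m\le D^{m-1}/8+12C^m/T_m$.
\end{lemma}

\begin{proof}
Write $q=q^m$, $h_{k,\ell}=\beta_\ell-\theta^{m-1}_k$ and $\omega_\ell=\min_{k\in\cK_\ell}h_{k,\ell}>0$. Then $h_{k,\ell}=\omega_\ell+\Delta_{k,\ell}(\theta^{m-1})$.

\emph{Properties of water-filling.} When $\ell$ closes, no agent's share of arm $k$ exceeds that of $\ell$, and shares never decrease. Hence
\begin{equation}\label{eq:w1}
q_{k,\ell}\ge\frac{B\kappa_\ell}{h_{k,\ell}^2},\qquad\sum_{\ell'\in\cL_k}\min\{q_{k,\ell'},q_{k,\ell}\}\ge\frac{B\lambda_k}{h_{k,\ell}^2}.
\end{equation}
Agents with $h_{k,\ell}\ge v$ have closed by level $\theta^{m-1}_k+v$, so their allocations to $k$ total at most $2B\lambda_k/v^2$. Integrating this tail bound gives $\sum_{\ell:\,h_{k,\ell}\ge v}q_{k,\ell}h_{k,\ell}\le4B\lambda_k/v$. Taking $v=\Delta_k/4$, we get
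\begin{equation}\label{eq:w2}
\sum_\ell Y_\ell\le16BG,\qquad\text{where }Y_\ell=\sum_{k\in\cK_\ell}q_{k,\ell}h_{k,\ell}\one\{h_{k,\ell}\ge\bar\Delta_{k,\ell}/4\}.
\end{equation}
By \eqref{eq:gap},
\begin{equation}\label{eq:under}
\Delta_{k,\ell}(\theta^{m-1})<\Delta_{k,\ell}/4\quad\Longrightarrow\quad\Delta_{k,\ell}<4D^{m-1}_\ell .
\end{equation}
So $\sum_kq_{k,\ell}\Delta_{k,\ell}\le4Y_\ell+2T_mD^{m-1}_\ell$, which proves \eqref{eq:qcost}.

\emph{Counting misled agents.} Let $(\theta^m,\hat c)$ solve \eqref{eq:est}. Put $x_k=|\theta^m_k-\mu_k|$ and $f_\ell=c^m_\ell+\hat c_\ell$. The pair $(\mu,c^m)$ is feasible, so $\sum_\ell f_\ell\le2C^m/T_m$. Let $e_\ell$ be the largest $x_k$ with $k\in\cK_\ell$ and $x_k>h_{k,\ell}/16$, or zero if there is none. For $v>0$ set
\[
U_v=\{\ell:e_\ell>\max(v,2f_\ell)\},\qquad S_v=\{\ell:f_\ell>v/2\}.
\]
Take $\ell\in U_v$, and let $k$ attain $e_\ell$. Every $\ell'\notin S_v$ has $f_{\ell'}<x_k/2$. The terms of \eqref{eq:pair} for arm $k$ therefore give
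\[
x_k^2\sum_{\ell'\in\cL_k\setminus S_v}q_{k,\ell'}\le16\lambda_k .
\]
By \eqref{eq:w1} and $B/256\ge32$, the left side is at least $32\lambda_k-|S_v|\,q_{k,\ell}x_k^2$. Thus $S_v\neq\emptyset$ and $q_{k,\ell}x_k^2\ge16\lambda/|S_v|$. Also $q_{k,\ell}x_k^2\ge32\kappa_\ell$ by \eqref{eq:w1}, and $f_\ell<x_k/2$. So the term $(k,\ell)$ of \eqref{eq:pair} is at least $q_{k,\ell}x_k^2/8\ge2\lambda/|S_v|$.

Different agents give different terms, and all terms sum to at most $4\lambda$. Hence $|U_v|\le2|S_v|$. Integrating over $v$ and adding the agents with $e_\ell\le2f_\ell$ yields
\begin{equation}\label{eq:e}
\sum_\ell e_\ell\le6\sum_\ell f_\ell\le12C^m/T_m .
\end{equation}

\emph{The recursion.} By \eqref{eq:gap}, every $k\in\cK_\ell$ satisfies
\[
x_k\le\frac{h_{k,\ell}}{16}+e_\ell\le\frac{\omega_\ell}{16}+\frac5{64}\bar\Delta_{k,\ell}+\frac{D^{m-1}_\ell}8+e_\ell .
\]
Consequently
\begin{equation}\label{eq:drec}
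D^m_\ell\le\frac{\omega_\ell}{16}\one\{\omega_\ell>\gamma_\ell/2\}+\frac{D^{m-1}_\ell}8+e_\ell .
\end{equation}
Suppose $\omega_\ell>\gamma_\ell/2$. An arm with $h_{k,\ell}<\bar\Delta_{k,\ell}/4$ is then suboptimal, and \eqref{eq:under} gives $h_{k,\ell}<D^{m-1}_\ell$. Therefore
\[
\tfrac12T_m\omega_\ell\le\sum_kq_{k,\ell}h_{k,\ell}\le Y_\ell+\tfrac12T_mD^{m-1}_\ell .
\]
Substituting into \eqref{eq:drec} and using \eqref{eq:w2} and \eqref{eq:e} proves \eqref{eq:rec}.

Finally, $T_m/2=\sum_kq_{k,\ell}\le2BG/\omega_\ell^2$. If $T_m\ge16BG/\Dm^2$, this gives $\omega_\ell\le\Dm/2$, and the first term of \eqref{eq:drec} vanishes.
\end{proof}

\begin{lemma}\label{lem:audit}
After update (a), $X^m\le10A\sum_{s<W}2^{-s}C^{m-s}$.
\end{lemma}

\begin{proof}
Let $g$ be the reference, and write $\eps=\eps(g)$, $a=a(g)$ and $x_k=|\theta^m_k-\mu_k|$. Inequality \eqref{eq:pair} holds on the last $W$ epochs with weights $Ba$ and $\hat c_\ell=\eps/256$. For $v\ge\eps/64$ set
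\[
u=64v,\qquad F_v=\{k:x_k>v\},\qquad S_s(v)=\{\ell:c^{m-s}_\ell>v/4\}.
\]
If $k\in F_v$ and $\ell\notin S_s(v)$, then $x_k-c^{m-s}_\ell-\hat c_\ell>v/2$. Since $Bv^2/4=8u^2$, inequality \eqref{eq:pair} shows that the left side of \eqref{eq:design} is at most $\lambda/2$. So this tuple is not a threat, and
\[
|V(F_v,64v)|\le A\sum_{s<W}4^{-s}|S_s(v)| .
\]
Let $e_\ell$ be the largest $x_k$ with $k\in\cK_\ell$ and $x_k>g_{k,\ell}/32>0$, or zero if there is none. For $v\in[e_\ell/2,e_\ell)$ we have $v\ge\eps/64$ and $\ell\in V(F_v,64v)$. Integration over $v$ gives
\[
\sum_\ell e_\ell\le8A\sum_{s<W}4^{-s}C^{m-s}/T_{m-s}.
\]

Let $j$ be the arm with $g_{j,\ell}=0$. Since $a_{j,\ell}=2\lambda/\eps^2$, the single term $(j,\ell)$ of \eqref{eq:pair} in epoch $m$ gives
\[
x_j\le c^m_\ell+\eps/256+2\eps/\sqrt B\le c^m_\ell+\eps/32 .
\]
With $e'_\ell=e_\ell+c^m_\ell$, all $k\in\cK_\ell$ thus satisfy $x_k\le\max\{g_{k,\ell},\eps\}/32+e'_\ell$. For $k\ne j$, the first condition in \eqref{eq:audit} now gives
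\[
\Delta_{k,\ell}\ge\mu_j-\mu_k\ge\tfrac7{16}g_{k,\ell}-2e'_\ell .
\]
If the agent has at least two arms, one of its two best arms differs from $j$. Hence $\eps\le\frac{16}7(\gamma_\ell+2e'_\ell)$. This also holds for an agent with one arm, since then $\gamma_\ell=1$.

It follows that $\max\{g_{k,\ell},\eps\}\le\frac{16}7(\bar\Delta_{k,\ell}+2e'_\ell)$ for all $k\in\cK_\ell$. So $x_k\le\bar\Delta_{k,\ell}/14+\frac87e'_\ell$, and $D^m_\ell\le\frac87e'_\ell$. Sum over $\ell$, multiply by $T_m$, and use $\frac87(8A+1)\le10A$.
\end{proof}

\begin{lemma}\label{lem:count}
The number $M_{\rm s}$ of search epochs satisfies $GM_{\rm s}=O\big(C+G\log(AKL\lambda/\Dm)\big)$.
\end{lemma}

\begin{proof}
Let $P=W+\lceil\log_8(16L/\Dm)\rceil$. Let $m_0$ be the least integer with
\[
2^{m_0}\ge\max\Big\{\frac{16BG}{\Dm^2},\ \frac{8WB\lambda KL}{(\Dm/2)^3},\ \frac{512APG}{\Dm}\Big\}.
\]
Since $G\le2KL\lambda/\Dm$, both $P$ and $m_0$ are $O(\log(AKL\lambda/\Dm))$. Call a completed epoch $m\ge m_0$ \emph{quiet} if $C^m/T_m\le\Dm/(512A)$, and \emph{loud} otherwise. There are at most $C/(PG)$ loud epochs. It therefore suffices to show that an interval $[m_1,m_2]$ of quiet epochs contains at most $3P$ search epochs.

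Let $m_1+W\le m\le m_2$. Update (c) always follows update (a). So after either of them, Lemma~\ref{lem:audit} gives $D^m\le\frac{40}{3\cdot512}\Dm\le\Dm/32$. After update (b), Lemma~\ref{lem:search} gives $D^m\le D^{m-1}/8+\Dm/64$. In all cases $(D^m-\Dm/32)_+$ shrinks by a factor of at least $8$. Hence $D^m\le\Dm/8$ on $[m_1+P,m_2]$.

Let $m'$ be the first epoch in that range in which Line~\ref{line:adopt} is reached with no reference. Until $m'$, or until $m_2$ if there is no such epoch, the reference does not change and no earlier audit in the range fails. This stretch has at most $W$ search epochs.

At $m'$, Lemma~\ref{lem:gap} shows that $g=\Delta(\theta^{m'})$ satisfies $\Delta/2\le g\le2\Delta$. It is adopted, because $\|a(g)\|_1\le2\lambda KL/\eps(g)^2$ and $m'\ge m_0$. In quiet epochs $c^m_\ell\le\eps(g)/256$. On $\mathcal E$, the witness $\theta=\mu$ therefore passes every audit of $g$ up to $m_2$. At most $W$ more search epochs occur, and the total is at most $P+2W\le3P$.
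\end{proof}

\subsection{Main Proof for Theorem~\ref{thm:up}}

Each agent broadcasts once per epoch, which gives the communication bound.

\paragraph{Total error.}
By Lemma~\ref{lem:audit}, updates (a) contribute at most $20AC$ to $\sum_mX^m$. Update (c) follows update (a) and has $X^m=2X^{m-1}$, so these contribute at most $40AC$. Adding \eqref{eq:rec} and $X^0\le L$, we get
\begin{equation}\label{eq:X}
\tfrac58\sum_mX^m\le L+60AC+12C+2BGM_{\rm s}.
\end{equation}
We now bound $\bar R=\sum_m\sum_{k,\ell}n^m_{k,\ell}\Delta_{k,\ell}$, counting the last epoch in full.

\paragraph{Case 1: water-filling pulls.}
By \eqref{eq:qcost}, they cost at most $64BGM_{\rm s}+4\sum_mX^m$.

\paragraph{Case 2: remaining rounds.}
These go to an arm with $\Delta_{k,\ell}(\theta^{m-1})=0$. By \eqref{eq:gap}, its true gap is at most $4D^{m-1}_\ell$. The total cost is at most $8\sum_mX^m$.

\paragraph{Case 3: audit pulls.}
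Let $g$ be adopted at the end of epoch $m$, and let $\eps=\eps(g)$. If $D^m\le\eps/16$, Lemmas~\ref{lem:gap} and~\ref{lem:design} bound the cost of each of its first $W$ epochs by $256B\Phi(\Delta)$. Otherwise Line~\ref{line:adopt} bounds their combined cost by $\eps T_m\le16X^m$.

Any later epoch $m'$ with this reference follows a passed audit, so $g/2\le\Delta(\theta^{m'-1})\le2g$. If $D^{m'-1}\le\eps/32$, Lemma~\ref{lem:gap} gives $\Delta/4\le g\le4\Delta$, and the cost is again at most $256B\Phi(\Delta)$. Otherwise the cost is at most $\eps T_m\le32X^{m'-1}$. All audit pulls together cost at most $256BM\Phi(\Delta)+48\sum_mX^m$.

\medskip
Combining the cases with \eqref{eq:X} gives, on $\mathcal E$,
\[
\bar R=O\big(AC+L+GM_{\rm s}+M\Phi(\Delta)\big).
\]
Since $e^x\le1+2x$ on $[0,1]$, conditioning round by round gives $\E e^{\Reg(T)-2\bar R}\le1$. So $\Reg(T)\le2\bar R+\ln(2/\delta)\le2\bar R+G$ with probability at least $1-\delta/2$.

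The bounds $M_{\rm s}\le M$ and $\Phi(\Delta)\le16G$ now give \eqref{eq:up1}. Lemma~\ref{lem:count} and the other bound on $\Phi(\Delta)$ give \eqref{eq:up2}.\qed

\section{Proof for Theorem~\ref{thm:low}}

\paragraph{Masking.}
Let $1/8\le v\le v'\le7/8$, and let $h\ge0$ be the difference of their log-odds. Then $h\le\frac{64}7(v'-v)$. If $r\sim P_v$, then $-\ln r$ is exponential with rate $v/(1-v)$. Thus both
\[
\mathrm{KL}(P_v\|P_{v'})=e^h-1-h\qquad\text{and}\qquad\chi^2(P_{v'}\|P_v)=\frac{(e^h-1)^2}{2e^h-1}
\]
are $O((v'-v)^2)$. The map $r\mapsto r^{e^h}$ sends $P_{v'}$ to $P_v$. As $|y\ln y|\le1/e$ on $[0,1]$, it moves each point by at most $h/e\le4(v'-v)$.

So when the true means are $\mu'\ge\mu$, the adversary can \emph{mask} an agent for a round, making its rewards distributed as under $\mu$. This costs at most $4\|\mu'-\mu\|_\infty$.

\paragraph{Stopped counts.}
Put $A'=2^{11}A$, and define $W$ and threats using $A'$. Write $\delta=\delta_T$. By robustness we may replace $R$ by $\min\{R,\sqrt T\}$.

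Stop the run as soon as the chosen actions bring the regret, computed with the gaps of $\mu$, above $R$. Do not reveal the rewards of that last round. Let $n^j_{k,\ell}$ be the expected number of revealed pulls of edge $(k,\ell)$ in the block $I_j=(8^{j-1},8^j]$, under $\mu$ without corruption. Then $n=\sum_jn^j$ satisfies $\sum n_{k,\ell}\Delta_{k,\ell}\le R$.

Let $\mathcal J=\{j:T^{3/4}\le8^j\le T\}$. For large $T$ we have $|\mathcal J|=\Omega(\log T)$ and $\min\mathcal J\ge W$.

\paragraph{The attack.}
Fix a threat whose $u$ is a gap, so that $\Dm\le u\le1/2$. Write $V=V(F,u)$. Suppose first that no agent outside $S_0$ has its best arm in $F$. For $k\in F$ choose
\[
\mu'_k\in\big[\min\{\mu_k+2u,\tfrac56\},\ \min\{\mu_k+3u,\tfrac78\}\big],
\]
distinct from all other means, and let $\mu'_k=\mu_k$ elsewhere. Local best arms are unique under $\mu'$. An agent in $V\setminus S_0$ loses at least $\min\{u,1/12\}\ge u/6$ whenever it pulls its $\mu$-best arm.

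Fix $j\in\mathcal J$ and put $t=8^j$. With true means $\mu'$, the adversary masks all agents through round $8^{j-W}$. It masks $S_s$ during $I_{j-s}$ for each $s<W$, and does nothing after round $t$. Then
\[
C\le12ut\Big(L8^{-W}+\sum_{s<W}8^{-s}|S_s|\Big)\le\frac{36ut|V|}{A'},\qquad\text{so}\qquad AC\le\frac{ut|V|}{48}.
\]
Let $\cH$ be the event that the run is not stopped by round $t$. On $\cH$, each agent pulls its $\mu$-best arm at least $t-R/\Dm\ge t/2$ times, for large $T$. Since $|V\setminus S_0|\ge|V|/2$, the regret under $\mu'$ is then at least $ut|V|/24$. This exceeds $AC+\sqrt T$ for large $T$.

By robustness, $\cH$ has probability at most $\delta$ under the attack. Under $\mu$ it has probability at least $1/2$. Only finitely many threats are considered, so one threshold on $T$ serves for all of them.

\paragraph{Change of measure.}
By data processing, the divergence from the clean to the attacked stopped transcript, up to round $t$, is at least $\frac12\ln(1/\delta)-\ln2\ge\frac14\ln(1/\delta)$. By the chain rule, only unmasked pulls of arms in $F$ contribute, each by $O(u^2)$. So for a universal $c_1$,
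\[
c_1u^2\sum_{s<W}\sum_{k\in F}\sum_{\ell\in\cL_k\setminus S_s}n^{j-s}_{k,\ell}\ge\ln(1/\delta).
\]
Sum over $j\in\mathcal J$. The array $\eta=c_1n/(|\mathcal J|\ln(1/\delta))$ then satisfies this threat's constraint in \eqref{eq:gamma}.

Now add $\Dm^{-2}$ to $\eta$ on every zero-gap edge. This costs nothing, and it satisfies every threat in which some agent outside $S_0$ has its best arm in $F$. Hence $\Gamma_{A'}\le c_1R/(|\mathcal J|\ln(1/\delta))$.\qed

\section{Proof for Theorem~\ref{thm:const}}

The arm-sets are a variant of the matching contractors of Assadi et al.\ \cite{Assadi}. The statistical step is the standard second-moment bound for a mixture. We may assume $b\le N$.

\paragraph{Arm-sets.}
Let $s=8\log_2N$, $Y=2^s$ and $Z=NY$. By Hoeffding's inequality, a Hamming ball of radius $s/4$ contains at most an $e^{-s/8}$ fraction of $\{0,1\}^s$. So we can greedily choose words $z_1,\dots,z_N$ at pairwise distance at least $s/4$. For $x\in\{0,1\}^{[s]\times\{0,1\}}$, let $\pi_i(x)=(x_{h,z_i(h)})_{h\le s}$.

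There are $NY$ \emph{ordinary} agents $(i,y)$, with $i\in[N]$ and $y\in\{0,1\}^s$. Agent $(i,y)$ holds a common arm $0$ and all arms $(x,j)$ with $\pi_i(x)=y$ and $j\in[Z]$. There are also $NY$ \emph{rich} agents, who hold all these arms and one more arm $*$. Thus $K=Y^2Z+2$, $L\le2L_{\min}$ and $\sum_kd_k\le2NK$. Set
\[
\xi=\frac1{5NK},\qquad n_0=\xi^{-2},\qquad T=\xi^{-3},\qquad R=\frac{bK}\xi\le\frac{n_0}5 .
\]

\paragraph{Clean instance.}
Rewards are independent with laws $P_{\mu_k}$, where $\mu_0=\frac12+\xi$, $\mu_*=\frac34$, and all other means are $\frac12$. Then $\Dm=\xi$. Let $\cH$ be the event that the regret computed with these gaps is at most $R$. It has probability at least $0.9$. On $\cH$:
\begin{itemize}
\item rich agents pull arms of the form $(x,j)$ at most $4R<n_0$ times in total;
\item at most $R/(\xi n_0)=bK$ edges between ordinary agents and such arms are pulled $n_0$ or more times.
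\end{itemize}

\paragraph{Planted instances.}
Choose uniformly an index $i$ and the $s$ bits of $x$ not read by $\pi_i$. Call this choice $\sigma$. For each $y$, let $x_y$ be the completion with $\pi_i(x_y)=y$. Choose $j_y\in[Z]$ uniformly and independently. Raise the mean of $k_y=(x_y,j_y)$ to $\frac12+(2+y/Y)\xi$, reading $y$ as an integer in $[0,Y)$. Local best arms are unique, and any two distinct means differ by at least $\xi/Y$.

For $i'\ne i$, the word $\pi_{i'}(x_y)$ takes at most $2^{3s/4}=Y/N^2$ values. So apart from the agents $(i,y)$, at most $Y/N$ ordinary agents hold a raised arm. The adversary masks these agents in every round. It masks $(i,y)$ once that agent has pulled $k_y$ $n_0$ times, in which case we call $y$ \emph{heavy}. If $J$ is the number of heavy $y$, then
\[
C\le12\xi T(Y/N+J).
\]

\paragraph{Indistinguishability.}
Generate observations from a table of independent stacks. There is one stack for each edge of an ordinary agent, and one per arm for all rich agents together. On $\cH$, the attacked run has the same law as a run on the clean table modified as follows. For each $y$, the first $n_0$ entries of the stack of $(k_y,(i,y))$, and of the rich stack of $k_y$, have the raised law.

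Fix $\sigma$. Let $\Lambda_{y,j}$ be the likelihood ratio of these $2n_0$ entries when $j_y=j$. Under the clean law the $\Lambda_{y,j}$ are independent with mean $1$. Their second moments are at most $(1+O(\xi^2))^{2n_0}\le c_2$, for a universal $c_2$. The mixture has likelihood ratio $\prod_y\bar\Lambda_y$, where $\bar\Lambda_y=\frac1Z\sum_j\Lambda_{y,j}$. Its second moment is at most $(1+c_2/Z)^Y\le e^{c_2/N}$. So for large $N$, the event $\cH$ has probability at least $0.8$ under the random attack.

Let $p_y$ be the probability of $\{\cH,\ y\text{ heavy}\}$ when the table is clean and independent of the planting. For uniform $y$, the edge $(k_y,(i,y))$ is uniform among $NY^2Z$ edges. Hence $\frac1Y\sum_yp_y\le2b/N$.

Given $\sigma$ and $j_y$, the likelihood ratio is $\Lambda_{y,j_y}\prod_{y'\ne y}\bar\Lambda_{y'}$, whose second moment is $O(1)$. By Cauchy--Schwarz, $\{\cH,\ y\text{ heavy}\}$ has probability $O(\sqrt{p_y})$ under the attack. Thus $\E[J\one_{\cH}]=O(Y\sqrt{b/N})$. By Markov's inequality and averaging, there is a planting under which, with probability at least $0.7$, both $\cH$ and $C=O(\xi TY\sqrt{b/N})$ hold.

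\paragraph{Conclusion.}
On $\cH$, the agents $(i,y)$ pull arm $0$ at least $YT-R/\xi\ge YT/2$ times in total. Each such pull loses at least $\xi$ in the planted instance. With positive probability the assumed guarantee holds as well, so
\[
\tfrac12\xi YT\le O\big(A\xi TY\sqrt{b/N}\big)+bKY/\xi .
\]
The last term equals $RY\le\xi YT/5$. Therefore $A\sqrt{b/N}=\Omega(1)$.\qed

\end{document}
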